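# Graphical Criteria for Causal Imputation: One Knockout versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a causal graph can tell us about *causal imputation*, the prediction of outcomes for untested action-context pairs. Ribot, Squires, and Uhler showed that the mean counterfactual outcomes of a linear structural causal model (SCM) follow a latent factor model, with rank bounds that ignore the edges of the graph. We ask how far these bounds can be sharpened for linear Gaussian SCMs with a scalar outcome, generic parameters, and an observed control action.

If each action replaces at most one noise variable, we show that the rank equals a minimum cut. Two maximum-flow computations then decide whether the Synthetic Interventions (SI) estimator is consistent. If do-interventions on two nodes are allowed, no formula by disjoint paths is valid in general, and deciding consistency of SI is polynomial-time equivalent to symbolic determinant identity testing. A complete criterion with efficiently checkable certificates would therefore imply circuit lower bounds. For the same actions, with arbitrary context markers and missingness patterns, deciding whether *any* consistent estimator exists is hard for the universal theory of the reals.

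## 1 Introduction

Causal graphs are useful largely because they turn algebraic questions into questions about paths. We seek such a translation for the following problem:

> *We know the causal graph, the nodes that each action targets, and the markers that define each context. We know none of the numerical parameters. Can we tell whether a given set of experiments predicts an untested one?*

Our running example is a genetic screen. Actions knock out genes, contexts are cell types defined by marker genes, and $L_{ij}$ is the mean viability of cell type $j$ under action $i$.

Ribot et al. (2024) model $L_{ij}$ as a counterfactual in a linear SCM on $q$ nodes. Their results give $\operatorname{rank}\mathbf L\le q+1$, and $\operatorname{rank}\mathbf L\le|\mathcal C|+1$ when the noise is Gaussian and all contexts use the same markers $\mathcal C$. These bounds motivate SI, whose consistency also requires span conditions on the observed rows and columns. However, the bounds can be far from the true rank, and they do not say when the span conditions hold.

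The best possible improvement would read the exact rank off the graph. We show that this can be done for single knockouts. For double knockouts, doing it efficiently would derandomize a central case of polynomial identity testing.

**Organization of the paper and contributions.** Section 2 discusses earlier work. Section 3 defines our model class of linear Gaussian SCMs with a scalar outcome and generic parameters, including generic noise means. Section 4 contains the following results.

- If each action replaces at most one noise variable, the rank of every submatrix containing the control row is a minimum cut (Theorem 1). When the control is a training row, this gives a necessary and sufficient graphical criterion for consistency of SI (Corollary 3).
- With double knockouts, disjoint paths cannot describe the rank in general (Proposition 4). Consistency of SI becomes equivalent to symbolic determinant identity testing, even if the graph minus the outcome is a forest (Theorem 5).
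- With double knockouts, varying marker sets, and arbitrary missingness, existence of a consistent estimator is $\forall\mathbb R$-hard to decide (Theorem 7).

## 2 Related Work

**Factor Models for Causal Imputation.** SI was introduced by Agarwal et al. (2020) and connected to linear SCMs by Squires et al. (2022) and Ribot et al. (2024). In these works, and in Agarwal et al. (2026), span inclusion is an assumption. We study when the graph implies it.

**Graphical Rank Formulas.** Trek separation (Sullivant et al., 2010), which builds on Lindström (1973), gives the generic rank of submatrices of a covariance matrix. It is the main tool behind Theorem 1. Our matrix differs in that each row comes from a different intervened model, and these models share parameters. The sharing is what produces our lower bounds.

**Complexity of Identification.** Identity testing has been used as an algorithmic tool for linear SCMs (Gupta and Bläser, 2024; Freni et al., 2026). For identification in tree-shaped models, a complete graphical criterion has recently appeared (arXiv:2612.49087). Theorem 5 shows that identity testing cannot be avoided in our problem.

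Dörfler et al. (2024) prove $\forall\mathbb R$-hardness of identification from a given numerical covariance matrix in a confounded model. Theorem 7 concerns counterfactual means, generic parameters, and independent noise.

| Question | At most one noise replaced per action | Double knockouts allowed |
|---|---|---|
| Generic rank | Minimum cut | Equivalent to SDIT |
| Is SI consistent? | Two cuts are equal | Equivalent to SDIT |
| Is some estimator consistent? | Not settled here | $\forall\mathbb R$-hard |

**Table 1: Summary of the results.** The cut formulas assume that the control row is included. SDIT is defined in Section 3.1.

## 3 Background and Setup

### 3.1 Background

Let $\mathcal G$ be a DAG on $[q]$. A linear Gaussian SCM has the form $\mathbf Z=B\mathbf Z+\varepsilon$, where $B_{kl}=0$ unless $l\to k$, and $\varepsilon\sim\mathcal N(\mu,\operatorname{diag}\omega)$ with $\omega>0$. Write $\Sigma=\operatorname{Cov}(\mathbf Z)$.

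The *trek graph* has vertices $k^-,k^+$ and an edge $k^-\to k^+$ for each $k\in[q]$. Each edge $l\to k$ of $\mathcal G$ contributes two more edges, $k^-\to l^-$ and $l^+\to k^+$.

*Symbolic determinant identity testing* (SDIT) asks whether $\det(A_0+\sum_kx_kA_k)$ is the zero polynomial, for given integer matrices $A_k$. An *algebraic branching program* (ABP) is a DAG with a source, a sink, and integer affine forms on its edges. It computes the sum, over source-sink paths, of the product of the labels.

We use four published results.

- **(F1)** For $|S|=|S'|$, $\det\Sigma_{S,S'}\not\equiv0$ if and only if the trek graph has $|S|$ vertex-disjoint paths from $S'^-$ to $S^+$ (Sullivant et al., 2010).
- **(F2)** ABPs and symbolic determinants can be converted into each other in polynomial time (Valiant, 1979; Mahajan and Vinay, 1997).
- **(F3)** If SDIT is in NP, then $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas (Kabanets and Impagliazzo, 2004).
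- **(F4)** Feasibility of $g_1>0,\dots,g_h>0$ is $\exists\mathbb R$-hard for quadratics with coefficients in $\{0,\pm1\}$. This contains the realizability problem for simple order types (Mnëv, 1988; Shor, 1991).

Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements.

### 3.2 Designs and Their Outcome Matrices

Fix an outcome node $y$. Context $j\in[n]$ conditions on $\mathbf Z_{\mathcal C_j}=\mathbf c_j$, where the marker set $\mathcal C_j$ may be empty.

Action $i\in\{0,\dots,m\}$ has a set $\mathcal A_i$ of targets, and action $0$ is the *control*, with $\mathcal A_0=\varnothing$. Untargeted nodes keep their mechanism and their noise. Each target $k$ is of one of three kinds:

- *knockout* (do-intervention): $Z_k(i)=a_{ik}$;
- *soft*: $Z_k(i)=a_{ik}+\sum_{l\to k}B^i_{kl}Z_l(i)+\tilde\varepsilon_{ik}$, with fresh centered noise;
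- *noise-preserving*: $Z_k(i)=a_{ik}+\sum_{l\to k}B^i_{kl}Z_l(i)+\varepsilon_k$.

The first two kinds *replace* the noise $\varepsilon_k$. Following Ribot et al. (2024), we set
$$L_{ij}=\mathbb E\big(Z_y(i)\mid \mathbf Z_{\mathcal C_j}=\mathbf c_j\big).$$

A *design* specifies $\mathcal G$, $y$, the marker sets, and the targets with their kinds. The numbers $\theta=(B,\omega,\mu,(a_{ik}),(B^i),(\mathbf c_j))$ are free parameters, and *generic* means for Lebesgue-almost every $\theta$. We write $\rho(R,K)$ for the generic rank of the submatrix $\mathbf L_{R,K}$.

**Assumption 1.** Every action other than the control has a target. Each target has a directed path to $y$, possibly of length zero, that enters no knockout of the same action.

Targets without such a path do not affect $\mathbf L$ and can be dropped. We impose Assumption 1 throughout, and all our constructions satisfy it.

### 3.3 Synthetic Interventions

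Given nonempty sets of training rows $R\not\ni i$ and donor columns $K\not\ni j$, SI returns
$$\hat L_{ij}=\mathbf L_{i,K}\,\mathbf L_{R,K}^{\dagger}\,\mathbf L_{R,j}.$$
We call SI *consistent* if $\hat L_{ij}=L_{ij}$ generically.

More generally, let $\Omega$ be the set of observed entries. An entry is *imputable* if some function of $\mathbf L_\Omega$ equals it generically. This function may depend on the design.

## 4 Theoretical Results

Complete proofs are in Appendix A.

### 4.1 An Exact Rank Formula

**Assumption 2.** Each action replaces at most one noise variable.

This allows one knockout or soft target, together with any number of noise-preserving targets.

Put $S_0=\{y\}$. For $i\ne0$, let $S_i$ consist of the target whose noise is replaced, if there is one, and the parents of all targets that are not knockouts. Extend the trek graph by a vertex for each context, a vertex for each action, and a vertex $\star$ for the fixed action effect. Add the edges
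$$j\to k^-\ \ (k\in\mathcal C_j),\qquad k^+\to i\ \ (k\in S_i),\qquad j\to\star\to i\ \ (\text{all }i,j).$$
Let $\kappa(R,K)$ be the largest number of vertex-disjoint paths from $K$ to $R$. By Menger's theorem, it is also the size of a smallest vertex cut, where cuts may include vertices of $K$ and $R$.

**Theorem 1.** *Under Assumptions 1 and 2, $\rho(R,K)=\kappa(R,K)$ whenever $0\in R$.*

*Proof (Sketch).* Subtracting the control row leaves, in row $i$, an affine function of the pre-intervention variables $\mathbf Z_{S_i}$. A replaced noise variable can pin one coefficient of this function, and rescaling the row frees it. The rows are then generic on their supports, so (F1) applies. ∎

The bounds $q+1$ and $|\mathcal C|+1$ correspond to two particular cuts, $\{\star\}\cup[q]^+$ and $\{\star\}\cup\mathcal C^-$.

A rank condition is known to be sufficient for SI. We show that in this model class it is also necessary.

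**Proposition 2.** *Under Assumption 1, SI is consistent if and only if*
$$\rho(R\cup\{i\},K\cup\{j\})=\rho(R,K).$$
*Otherwise, SI is wrong for almost every $\theta$.*

Combining the two results gives a complete criterion.

**Corollary 3.** *Under Assumptions 1 and 2, if $0\in R$, then SI is consistent if and only if $\kappa(R\cup\{i\},K\cup\{j\})=\kappa(R,K)$.*

**Example 1.** Let $N\ge3$ common markers point to a hub $h$, with $h\to t_k\to y$ for $k\in[N]$. Let the first marker also point to $t_1$, and let action $k$ knock out $t_k$.

The marker bound is $N+1$, but $\{\star,h^+,t_1^+\}$ is a cut of size 3. With $R=\{0,2,3\}$ and three donors, there are three disjoint paths, so SI is consistent for every remaining entry. With the same $R$ and two donors, it fails almost everywhere.

### 4.2 Limits of Graphical Criteria

A double knockout can pin two coefficients of its row, and one rescaling cannot free both. No modification of our network repairs this.

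**Proposition 4.** *There is a design on eight nodes, with at most two knockouts per action, with the following property. In no directed graph containing the contexts and actions as vertices does $\rho(R,[n])$ equal the largest number of vertex-disjoint paths from $[n]$ to $R$ for all $R\ni0$.*

One could still hope for a combinatorial criterion of another form. Our main lower bound addresses every efficient criterion.

**Theorem 5.** *Deciding whether SI is consistent, computing $\rho$, and SDIT are equivalent under polynomial-time Turing reductions. Moreover, SDIT many-one reduces to consistency of SI on designs in which*

1. *each action consists of at most two knockouts;*
2. *all contexts have the same markers, which are roots of $\mathcal G$;*
3. *$\mathcal G-y$ is a forest; and*
4. *only one entry of $\mathbf L$ is missing.*

*Proof (Sketch).* Knocking out two unrelated nodes adds their contributions to $y$. Knocking out two nodes on one pathway adds them with a coefficient $x$, the fraction of the upstream effect that bypasses the downstream node. Many actions can share the same $x$. These two operations simulate any ABP. ∎

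By (F3), we obtain the following.

**Corollary 6.** *Suppose that, on the designs in Theorem 5, consistency of SI is characterized by the existence of a polynomial-size certificate checkable in deterministic polynomial time. Then $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.*

The path systems and cuts of Corollary 3 are certificates of this kind.

### 4.3 Going beyond Synthetic Interventions

Consistency of SI can still be decided by a randomized algorithm, which evaluates two ranks at a random parameter value. When SI fails, an estimator that uses the graph may succeed. Recognizing these cases has no efficient algorithm, even a randomized one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 7.** *Given a design, a set $\Omega$, and a missing entry, deciding whether the entry is imputable is $\forall\mathbb R$-hard. This holds even if each action consists of at most two knockouts and each $\mathcal C_j$ is a possibly empty set of roots.*

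*Proof (Sketch).* We use unknown marker values as masks, so that a column reveals one chosen quadratic polynomial in the normalized edge weights and nothing else about them. We then build a quadratic system that determines a given coordinate exactly when a given polynomial is nowhere positive. ∎

## 5 Discussion

The number of noise variables that an action replaces governs how far the factor model of Ribot et al. (2024) can be refined. With one, the graph gives the exact rank and a complete criterion for SI. With two, the same questions encode arbitrary symbolic determinants. Changing many mechanisms generically while keeping their noise causes no such difficulty.

**Limitations and Future Work.** Our results concern exact means of a scalar outcome, and we report no experiments. The lower bounds are worst-case statements. Theorem 7 uses irregular missingness patterns and varying marker sets. We leave open the complexity of imputability for block patterns and for single knockouts.

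## Appendix A. Proofs

**Notation.** Let $B^i$ be the full weight matrix under action $i$, with zero rows at knockouts. We write $B_k$ and $B^i_k$ for rows, viewed as vectors, and $e_k$ for unit vectors. Put $\tau^i_k=[(I-B^i)^{-1}]_{yk}$ and $\tau_k=\tau^0_k$. By Assumption 1, $\tau_k^i\not\equiv0$ for $k\in\mathcal A_i$.

### A.1 Coordinates

**Lemma 8.** *We have $L_{ij}=\alpha_i+u_i^\top\Sigma\eta_j$, where $\eta_j$ is supported on $\mathcal C_j$, $u_0=e_y$, and*
$$u_i-u_0=\sum_{\substack{k\in\mathcal A_i\\ \text{noise replaced}}}\tau_k^i(B^i_k-e_k)+\sum_{\substack{k\in\mathcal A_i\\ \text{noise preserved}}}\tau^i_k(B_k^i-B_k).\tag{1}$$
*Off a null set, $(B,\omega,(B^i),\alpha,\eta)$ is part of a coordinate system for $\theta$.*

*Proof.* The $k$-th coordinate of $(I-B^i)(\mathbf Z(i)-\mathbf Z)$ is

- zero at an untargeted node;
- $a_{ik}+(B^i_k-e_k)^\top\mathbf Z$, plus any fresh noise, when the noise is replaced;
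- $a_{ik}+(B^i_k-B_k)^\top\mathbf Z$ when the noise is preserved.

Gaussian conditioning gives $\mathbb E(\mathbf Z\mid\mathbf Z_{\mathcal C_j}=\mathbf c_j)=\mathbb E\mathbf Z+\Sigma\eta_j$, where $\eta_j=\Sigma_{\mathcal C_j\mathcal C_j}^{-1}(\mathbf c_j-\mathbb E\mathbf Z_{\mathcal C_j})$ on $\mathcal C_j$. The formula follows with $\alpha_i=u_i^\top\mathbb E\mathbf Z+\sum_{k\in\mathcal A_i}\tau^i_ka_{ik}$.

Now replace each $\mathbf c_j$ by $\eta_j$, then one $a_{ik}$ by $\alpha_i$ for each $i\neq0$, and finally $\mu_y$ by $\alpha_0$. Each step is an invertible affine substitution when the other coordinates are fixed and the relevant $\tau^i_k$ is nonzero. ∎

These substitutions preserve null sets, and $\mathbf L$ is polynomial in the new coordinates. We use them from now on.

### A.2 Proof of Theorem 1

Subtract row $0$ from the other rows. The result is $U\tilde\Sigma V$, where $\tilde\Sigma=\operatorname{diag}(1,\Sigma)$ has its first coordinate indexed by $\star$. The columns of $V$ are $(1,\eta_j)$. The rows of $U$ are
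$$U_0=(\alpha_0,e_y),\qquad U_i=(\alpha_i-\alpha_0,\;u_i-u_0).$$
By (1), $U_i$ is supported on $\{\star\}\cup S_i$.

Fix generic $(B,\omega)$. We claim that the scalar multiples of $U_i$, as its parameters vary, contain an open subset of $\mathbb R^{\{\star\}\cup S_i}$. This is clear for $i=0$.

For $i\ne0$, consider the point where $B^i_k=B_k$ at every target that is not a knockout. There $\tau^i_k\ne0$ for all targets. If the noise of a target $k_0$ is replaced, divide the row by $\tau^i_{k_0}$. We compute three kinds of derivatives at this point.

- The derivative in $\alpha_i$ is a nonzero multiple of $e_\star$.
- The derivative in a free weight $B^i_{kl}$ is a nonzero multiple of $e_l$, modulo $e_\star$. Indeed, derivatives of the remaining $\tau$-factors multiply differences $B^i_{k'}-B_{k'}$, which vanish here.
- If $k_0$ exists, the derivative in the overall scalar is $-e_{k_0}$, modulo the directions already obtained.

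The differential is thus onto, which proves the claim. Likewise, the multiples of $(1,\eta_j)$ contain an open subset of $\mathbb R^{\{\star\}\cup\mathcal C_j}$.

Taking $\alpha_0$ and the differences $\alpha_i-\alpha_0$ as coordinates, different rows and columns use disjoint parameters. Nonzero scalings preserve rank. We may therefore compute $\rho$ with the entries of $U$ and $V$ treated as independent indeterminates on their supports.

For $R'\subseteq R$ and $K'\subseteq K$ of equal size, Cauchy–Binet gives
$$\det(U\tilde\Sigma V)_{R',K'}=\sum_{S,S'}\det U_{R',S}\,\det\tilde\Sigma_{S,S'}\,\det V_{S',K'}.$$
A monomial in the entries of $U$ and $V$ determines $(S,S')$, so different summands cannot cancel.

The outer factors of a summand are nonzero exactly when $K'$ can be matched to $S'$ and $S$ to $R'$ in our network. By (F1), the middle factor is nonzero exactly when $\star$ lies in both or neither of $S,S'$, and their other elements are joined by disjoint paths in the trek graph. Hence the minor is nonzero exactly when disjoint paths join $K'$ to $R'$. ∎

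### A.3 Proof of Proposition 2

Write $\mathbf L=\alpha\mathbf 1^\top+M$, $T=\mathbf L_{R,K}$, and $\gamma=T^\dagger\mathbf L_{R,j}$. At any parameter value, adding row $i$ and column $j$ preserves the rank of $T$ if and only if
$$\mathbf L_{R,j}\in\operatorname{col}T,\qquad \mathbf L_{i,K}\in\operatorname{row}T,\qquad \hat L_{ij}=L_{ij}.$$
This proves sufficiency. Now suppose that SI is exact on a set of positive measure. It remains to prove that both span conditions hold generically.

Let $O$ be the open set where $T$ has its generic rank. On $O$, the pseudoinverse is a rational function, so SI is exact on all of $O$. Membership in $O$ does not depend on $\alpha_i$ or $\eta_j$. Varying $\alpha_i$ gives
$$\mathbf 1^\top\gamma=1,\qquad M_{i,K}\gamma=M_{ij}\qquad\text{on }O.\tag{2}$$

*Step 1: the column condition.* Fix generic values of all coordinates except $\alpha$. By (2), $\gamma$ also solves the least-squares problem restricted to $\mathbf 1^\top\gamma=1$. On this hyperplane the residual is $M_{R,j}-M_{R,K}\gamma$, so the optimal residual does not depend on $\alpha$.

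For $k\in K$, this residual is orthogonal to the column $\alpha_R+M_{R,k}$ for almost all $\alpha_R$, so it is zero. By rationality, $T\gamma=\mathbf L_{R,j}$ throughout $O$.

*Step 2: $M_{i,K}$ vanishes on $E=\ker M_{R,K}$.* Set $\eta_j=0$, which changes neither $T$ nor $\mathbf L_{i,K}$. Now $\gamma$ is the shortest solution of $T\gamma=\alpha_R$. It lies in $\{v\in E:\mathbf 1^\top v=1\}$, and every element of this set is a solution. Writing $P_E$ for the orthogonal projection onto $E$, we get
$$\gamma=P_E\mathbf 1/\|P_E\mathbf 1\|^2,\qquad M_{i,K}P_E\mathbf 1=0.\tag{3}$$

Rescale each $\eta_k$, $k\in K$, by $d_k\ne0$, and put $D=\operatorname{diag}(d)$. Then (3) gives
$$M_{i,K}\,D\,P_{D^{-1}E}\mathbf 1=0$$
for almost all $d$. By continuity, this holds for all $d$ with nonzero entries.

Let $v\in E$ have maximal support $S$. Take $d=v$ on $S$ and $d=1$ elsewhere. Then $\mathbf 1_S\in D^{-1}E\subseteq\mathbb R^S$, so $P_{D^{-1}E}\mathbf 1=\mathbf 1_S$ and $M_{i,K}v=0$. Such vectors $v$ are dense in $E$.

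*Step 3: the row condition.* Suppose that the rows of $M_{R,K}$ were independent. They annihilate $\gamma$ and $\mathbf 1^\top$ does not, so they would remain independent after adding $\mathbf 1^\top$. Since $\gamma\in\operatorname{row}T$, we can write
$$\gamma=(z^\top\alpha_R)\mathbf 1+M_{R,K}^\top z.$$
By (3), $\gamma$ does not depend on $\alpha$, so neither would $z$ or $z^\top\alpha_R$. This forces $z=0$ and $\gamma=0$, contradicting (2).

Hence $z^\top M_{R,K}=0$ for some $z\ne0$. Then $z^\top T=(z^\top\alpha_R)\mathbf 1^\top$, so generically $\ker T\subseteq\mathbf 1^\perp\cap E$. By Step 2, $\mathbf L_{i,K}$ vanishes on $\ker T$, as required. ∎

### A.4 Knockouts as Flows

In the remaining constructions, all targets are knockouts, all markers are roots, and every node has a path to $y$. Define
$$p(k\to l)=B_{lk}\tau_l/\tau_k,\qquad w_{rj}=\tau_r(c_{jr}-\mu_r)=\tau_r\omega_r\eta_{jr}\quad(r\in\mathcal C_j).$$
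The weights $p$ leaving each node other than $y$ sum to one. Conversely, any such weights and any nonzero $\tau$ with $\tau_y=1$ determine $B$. Thus $(p,\tau,w)$ can replace $(B,\eta)$ as coordinates.

We view $p$ as the signed transition probabilities of a walk that ends at $y$. The *flow* through a set $\mathcal A$ is
$$H_j(\mathcal A)=\sum_{r\in\mathcal C_j}w_{rj}\cdot\big(\text{total $p$-weight of the paths from $r$ to $y$ that meet }\mathcal A\big).$$

Conditioning on roots fixes their noise and leaves all other noise unchanged. After the knockouts, a root affects $y$ only along paths that avoid $\mathcal A_i$. The $B$-weight of a path from $r$ to $y$ is $\tau_r$ times its $p$-weight. Therefore
$$L_{ij}=\alpha_i+\sum_{r\in\mathcal C_j}w_{rj}-H_j(\mathcal A_i).\tag{4}$$
We abbreviate $H(\{k,l\})$ to $H(k,l)$. If no directed path joins $k$ and $l$, then $H(k,l)=H(k)+H(l)$.

### A.5 Proof of Proposition 4

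Take seven roots, each with a single edge to $y$, and eight contexts that use all roots as markers. The actions are the control, the knockout of $y$, and the nine double knockouts $\{k,l\}$ with $k\in\{1,2,3\}$ and $l\in\{4,5,6\}$.

The eight vectors $(1,w_{\cdot j})$ are generically independent. By (4), the rows of $\mathbf L$ thus have the same dependencies as their coefficient vectors. These are $(\alpha_0,\mathbf 1)$ for the control, a nonzero multiple of $(1,\mathbf 0)$ for the knockout of $y$, and $(\alpha_i,\mathbf 1-e_k-e_l)$ for the others.

Contracting the first two rows leaves the matroid of the vectors $e_k+e_l\in\mathbb R^6$. This is the graphic matroid of $K_{3,3}$, which has that of $K_4$ as a minor. Matroids defined by disjoint paths are called gammoids. They are closed under minors, and the graphic matroid of $K_4$ is not a gammoid (Oxley, 2011). ∎

### A.6 Proof of Theorem 5

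**Reduction to SDIT.** By Proposition 2, consistency reduces to computing $\rho$. The entries of $(I-B)^{-1}$ and $(I-B^i)^{-1}$ are path sums, so Lemma 8 gives a polynomial-size ABP for each $L_{ij}$.

Now $\rho(R,K)\ge r$ exactly when $\det(X\mathbf L_{R,K}X')\not\equiv0$, where $X$ and $X'$ are matrices of new indeterminates of sizes $r\times|R|$ and $|K|\times r$. Substituting ABPs for the entries into an ABP for the determinant, and applying (F2), gives an instance of SDIT.

**Reduction from SDIT.** By (F2), we may start from an ABP computing a polynomial $f$. Series and parallel composition, with binary expansion of the coefficients, reduces all labels to $\pm1$ and variables. Subdividing edges then makes every label either $-1$ or $-x$ for a variable $x$. We may assume that every vertex is reachable from the source.

Build $\mathcal G$ as follows.

- For each ABP vertex $v$, add a node $s_v\to y$.
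- For each ABP edge $e=(v,v')$, add a root $r_e\to s_{v'}$.
- For each variable $x$ that occurs, add a node $b_x\to y$. Also add a path $b_x\to d_{e_1}\to d_{e_2}\to\cdots\to y$, with one node for each edge labeled $-x$.
- For each edge $e$ labeled $-x$, add roots $r'_e\to b_x$ and $r''_e\to d_e$.

Every node has at most one child other than $y$, so $\mathcal G-y$ is a forest. We identify $x$ with the free coordinate $p(b_x\to y)$. A walk from $r'_e$ meets $d_e$ with weight $1-x$, and hence
$$H(r'_e,d_e)=H(d_e)+xH(r'_e).$$

We use the following knockouts:

- $\{s_v,r_e\}$ for each $e=(v,v')$ labeled $-1$;
- $\{s_v,r'_e\}$, $\{r'_e,d_e\}$, and $\{d_e,r_e\}$ for each $e=(v,v')$ labeled $-x$;
- $\{s_{\rm sink}\}$, listed last.

Their number $N$ equals the number of roots, counting $s_{\rm source}$. Let $\Phi$ be the $N\times N$ matrix of the map $w\mapsto(H(\mathcal A_i))_i$.

The flows through $s_{\rm source}$, $r_e$, $r'_e$, and $d_e$ are related to $w$ by a unitriangular matrix, so they are linear coordinates for $w$. In these coordinates, the first $N-1$ equations of $\Phi w=0$ read
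$$H(r_e)=-H(s_v)$$
for an edge labeled $-1$, and
$$H(r'_e)=-H(s_v),\qquad H(d_e)=xH(s_v),\qquad H(r_e)=-xH(s_v)$$
for an edge labeled $-x$.

For $v'$ other than the source, $H(s_{v'})$ is the sum of $H(r_e)$ over the edges entering $v'$. In topological order, these equations therefore have exactly one solution for each value of $H(s_{\rm source})$, and it satisfies
$$H(s_{\rm sink})=f\cdot H(s_{\rm source}).$$
So the first $N-1$ rows of $\Phi$ are independent, and $\det\Phi\equiv0$ if and only if $f\equiv0$.

Finally, add an untargeted root $r^*\to y$, the control, and the knockout of $y$, whose value we call $a$. Take $N+2$ contexts that use all roots as markers. By (4), column $j$ of $\mathbf L$ is
$$\begin{pmatrix}a&0&0\\ \alpha_0&1&\mathbf 1^\top\\ (\alpha_i)_{i\in[N]}&\mathbf 1&\mathbf 1\mathbf 1^\top-\Phi\end{pmatrix}\begin{pmatrix}1\\ w_{r^*j}\\ w_{\cdot j}\end{pmatrix}.$$
Generically, the matrix on the left has rank $2+\operatorname{rank}\Phi$, and its first $N+1$ rows are independent. The vectors on the right are generic points of an affine hyperplane that spans $\mathbb R^{N+2}$.

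Leave only the bottom-right entry missing. The training block has generic rank $N+1$, while $\mathbf L$ has generic rank $2+\operatorname{rank}\Phi$. By Proposition 2, SI is consistent if and only if $f\equiv0$. ∎

### A.7 Proof of Theorem 7

**Lemma 9.** *Let $F=(F_1,\dots,F_h)$ be integer polynomials of degree at most two in $v\in\mathbb R^N$, each with at most one quadratic monomial. There is an instance as in Theorem 7 whose missing entry is imputable if and only if $v_1$ is almost everywhere a function of $F(v)$. It can be built in time polynomial in $N$, $h$, and the magnitudes of the coefficients.*

*Proof. Step 1: polarization.* Write $v=x+z$ and $o=x-z$. Then
$$v_kv_l=o_ko_l+2(x_kz_l+x_lz_k).$$
So knowing $(o,F(v))$ is equivalent to knowing a list of integer polynomials $P(x,z)$. Each is a linear form plus multiples of products $x_kz_l$, with each $z_l$ in at most one product. We build one column that reveals each $P$.

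*Step 2: the graph.* Take a root $s$ and a hub $b$, with edges
$$s\to b\to y,\qquad s\to d_l\to b,\qquad b\to d'_l\to y\qquad(l\in[N]).$$
Set $x_l=p(s\to d_l)$ and $z_l=p(b\to d'_l)$, which are free coordinates. Add $3N$ *masking roots* $r_l\to y$, $r'_l\to y$, and $r''_l\to d'_l$.

We observe every action in a context without markers, which reveals $\alpha$. We also observe the control in every context. By (4), each other column then reveals exactly its total flow $\sum_rw_r$ and the values $H(\mathcal A_i)$ of its observed rows.

*Step 3: the column for $P$.* Let $x_{k(l)}$ be the variable that multiplies $z_l$ in $P$, with $k(l)$ arbitrary if there is none. Use $s$ and the masking roots as markers. Observe the knockout $\{s\}$, which reveals $w_s$, and for each $l$ observe
$$\begin{aligned}H(d_l,r_l)&=w_sx_l+w_{r_l},\\ H(d'_l,r'_l)&=w_sz_l+w_{r'_l}+w_{r''_l},\\ H(d_{k(l)},d'_l)&=w_s\big(x_{k(l)}+z_l-x_{k(l)}z_l\big)+w_{r''_l}.\end{aligned}$$
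Write these $3N$ values as $\beta=w_s\varphi(x,z)+J\nu$. Here $\nu$ lists the masking flows and $J$ is an invertible integer matrix. We have $P=\lambda^\top\varphi$ for an integer vector $\lambda$. Put $\tilde\lambda=J^\top\lambda$.

For each masking root $r$, choose an auxiliary tree on $r$ and some new vertices. We require that the number of vertices at even distance from $r$, minus the number at odd distance, equals $\tilde\lambda_r$. If $\tilde\lambda_r\le0$, attach $1-\tilde\lambda_r$ leaves to $r$. Otherwise, attach one vertex that carries $\tilde\lambda_r$ leaves.

In $\mathcal G$, make each new vertex a root with a single edge to $y$, and make it a marker of this column. For each tree edge, observe the double knockout of its endpoints. This reveals the sum of their two flows. Let $\beta'$ list these sums.

For fixed $(x,z)$, the map from the marker flows of the column to $(w_s,\beta,\beta')$ is a linear bijection, so we may use the latter as coordinates. The only remaining observation is the total flow. For a fixed linear form $\ell$, it equals
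$$w_s+\tilde\lambda^\top\nu+\ell(\beta')=w_s+\lambda^\top\beta+\ell(\beta')-w_sP(x,z).$$
When $w_s\ne0$, the column is thus equivalent to $P(x,z)$ together with its own free coordinates.

*Step 4: the missing entry.* Add a context whose only marker is $s$ and in which only the control is observed. The missing entry is the knockout $\{d_1\}$ in this context. It equals $\alpha_i+w_s(1-x_1)$, where $x_1=(v_1+o_1)/2$.

Off a null set, the data are now equivalent to $F(v)$ together with some coordinates other than $v$. Given the data, the missing entry is equivalent to $v_1$. So the entry is imputable if $F(v)$ determines $v_1$ almost everywhere. Conversely, by Fubini's theorem, fixing typical values of all other coordinates turns a consistent estimator into a function of $F(v)$ that equals $v_1$ almost everywhere. ∎

*Proof of Theorem 7.* Given $g_1,\dots,g_h$ as in (F4), introduce variables $\zeta_t$ and put
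$$g=1-\sum_{t=1}^h(g_t\zeta_t^2-1)^2.$$
If some $g_t\le0$ at a point, then $g\le0$ there. If all $g_t>0$, choosing $\zeta_t=g_t^{-1/2}$ gives $g=1$. It is therefore $\forall\mathbb R$-hard to decide whether $g\le0$ everywhere. Let $\xi$ list the variables of $g$, and expand $g=\sum_\pi c_\pi\pi$ into monomials. Their number and their coefficients are polynomially bounded.

Introduce variables $v_1,\sigma_1,\sigma_2$. For each monomial $\pi=\xi_{i_1}\cdots\xi_{i_d}$, also introduce $t_{\pi,0},\dots,t_{\pi,d}$. Let $F$ consist of

1. the coordinates of $\xi$;
2. the differences $v_1-\sigma_1^2$, $\ t_{\pi,0}-\sigma_2^2$, and $t_{\pi,k}-\xi_{i_k}t_{\pi,k-1}$;
3. the polynomials $\sigma_1\sigma_2$ and $\sigma_1^2+\sum_\pi c_\pi t_{\pi,\deg\pi}$.

Lemma 9 applies to $F$. By a triangular change of coordinates, the differences in item 2 can replace $v_1$ and the $t_{\pi,k}$. Moreover, $t_{\pi,\deg\pi}-\pi(\xi)\sigma_2^2$ is a function of items 1 and 2. So the entry is imputable exactly when $\sigma_1^2$ is almost everywhere a function of
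$$\xi,\qquad \Pi=\sigma_1\sigma_2,\qquad \Delta=\sigma_1^2+g(\xi)\sigma_2^2.$$

Suppose that $g\le0$ everywhere. Then $t\mapsto t+g(\xi)\Pi^2/t$ is strictly increasing for $t>0$. For $\sigma_1\neq0$, it takes the value $\Delta$ only at $t=\sigma_1^2$, so the entry is imputable.

Suppose instead that the open set $\{g>0\}$ is nonempty. Over this set, the map
$$(\sigma_1,\sigma_2)\mapsto\big(\sqrt g\,\sigma_2,\ \sigma_1/\sqrt g\big)$$
is a measure-preserving involution. It fixes $(\xi,\Pi,\Delta)$ and changes $\sigma_1^2$ almost everywhere. No function of the data can therefore be correct almost everywhere.

The entry is thus imputable if and only if $g\le0$ everywhere. ∎
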